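# A Sharp Convexity Threshold for the Single-Server Priority Queueing-Location Model

Claude

*Autonomous unpublished manuscript*

This paper determines conditions under which a locally optimal server location is globally optimal in the priority queueing-location model of Batta, Larson, and Odoni. Those authors confined the optimum on a tree to a subtree spanned by $K+1$ points, where $K$ is the number of priority classes, and left the convexity of the objective unresolved. Let $r$ be the ratio of the largest to the smallest class travel speed. Our main conclusions for tree networks are: (a) the objective, where finite, is strictly convex on every path if $r\le 1+\sqrt3/2$, for any $K$; (b) this constant is best possible for every $K\ge3$, since any larger ratio admits $n$-node instances with $n$ isolated optima; (c) for $K\le2$ there is exactly one local minimum, whatever the speeds; (d) for any $K$ and any speeds, the subtree can be replaced by a single path. On general networks we bound the number of stationary points and obtain linear rates of convergence for the optimal locations in light and heavy traffic.

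## INTRODUCTION

Berman, Larson, and Chiu [4] introduced the Stochastic Queue Median (SQM), the home location that minimizes the average response time of a mobile server operating as an M/G/1 queue. Chiu, Berman, and Larson [8] used convexity to locate the SQM efficiently on a tree. Chiu [7] showed that medians dominate all other locations at extreme arrival rates.

Batta, Larson, and Odoni [3] extended the model to $K$ priority classes, each with its own travel speed and importance factor. On a tree, they showed that the queueing delay of each class is strongly quasiconvex along paths. They deduced that the optimum lies in the subtree spanned by the $K$ delay minimizers and a weighted median. As their closing remark observes, quasiconvexity of the terms need not pass to the sum, although the sum was quasiconvex in their computations. The issue matters because their algorithm relies on local descent.

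Later work considered priorities based on expected service time (Batta [2]) and nonlinear costs of response time (Brandeau and Chiu [6]). We know of no work that settles the question raised in [3].

Let $r$ be the ratio of the largest to the smallest speed, and put
$$\kappa=1+\sqrt3/2=1.866\ldots.$$
Under two mild nondegeneracy assumptions, stated in the next section, our principal results are these:

1. On a tree, the objective is strictly convex along paths wherever the system is stable and $r$ times the server utilization is below $\kappa$. Thus $r\le\kappa$ gives a unique local minimum at every feasible arrival rate. With at most two classes, the local minimum is unique for all speeds (Theorem 2).
2. For $K\ge3$, no larger constant guarantees convexity, quasiconvexity, or uniqueness (Theorem 3).
3. On a tree with arbitrary speeds, every optimum lies on one path inside the subtree of [3] (Theorem 4).
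4. On any network, the objective has at most $K$ stationary points on each portion of an arc where all distances are linear (Theorem 1). At extreme arrival rates, the optimal locations approach the limiting sets of [3] at a linear rate (Theorem 5).

## FORMULATION

We use the model of [3]. Let $G$ be a connected undirected network with $n$ nodes, positive arc lengths, and shortest path distance $d$. Calls of priority $k=1,\dots,K$ arrive in independent Poisson streams with rates $\lambda_k>0$. Such a call comes from node $i$ with probability $f_{ik}$. Put $\lambda=\sum_k\lambda_k$ and $F_k=\lambda_k/\lambda$. Priorities are nonpreemptive, class 1 is the highest, and each class is served in order of arrival.

The server has a home location $x\in G$. It travels to a priority $k$ call at speed $v_k$ and returns home at speed $v_k/(\beta-1)$, where $\beta>1$. Define
$$c_k=\beta/v_k,\qquad r=\max_k v_k/\min_k v_k .$$

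A *type* is a pair $a=(i,k)$ with $f_{ik}>0$. It has arrival rate $\mu_a=\lambda_kf_{ik}$, and we write $c_a=c_k$. Its nontravel service time has finite mean $W_a\ge0$ and finite variance $V_a\ge0$, both independent of $x$. Its mean service time is
$$s_a(x)=W_a+c_a\,d(x,i).$$
Let $P_k$ be the set of types in classes $1,\dots,k$, with $P_0$ empty, and set
$$R(x)=\frac12\sum_a\mu_a\big(s_a(x)^2+V_a\big),\qquad u_k(x)=1-\sum_{a\in P_k}\mu_as_a(x). \tag{1}$$
The server utilization is $\rho=1-u_K$, and the second moment of service time is $\overline{S^2}=2R/\lambda$.

A location is *feasible* if $\rho(x)<1$. At such a location, the average queueing delay (Cobham [9]) and average travel time of class $k$ are
$$Q_k(x)=\frac{R(x)}{u_{k-1}(x)\,u_k(x)},\qquad t_k(x)=\frac1{v_k}\sum_i f_{ik}\,d(x,i). \tag{2}$$
Given importance factors $\pi_k\ge0$, the objective is the weighted average response time
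$$TR=Q+t,\qquad\text{where } Q=\sum_k\pi_kQ_k,\quad t=\sum_k\pi_kt_k . \tag{3}$$
We set $Q=TR=+\infty$ at infeasible locations. Local minima are always understood to be feasible.

Our two standing assumptions are that $\pi_K>0$ and that class $K$ has positive mean service time at every location. The second fails only if all class $K$ calls come from one node and need no nontravel time. These assumptions imply that $R>0$ and that $Q\to\infty$ as $\rho\uparrow1$.

The mean service time $M(x)=\rho(x)/\lambda$ depends on the $F_k$ but not on $\lambda$. We always take $\lambda<\lambda_{\max}=1/\min_xM(x)$. Feasible locations then exist, and both $Q$ and $TR$ attain their minima.

## ANALYSIS

As in [3, 4], we cut the arcs into finitely many closed intervals, called *primary regions*, on which every $d(x,i)$ is linear with slope $\pm1$. On a tree the primary regions are the arcs. Primes denote derivatives with respect to distance along a primary region, taken one-sidedly at its ends.

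**Lemma 1.** At every feasible point $x$ of a primary region of any network, the following hold:

(a) $(RQ_k')'>0$ for all $k$.

(b) If $r\rho(x)<\kappa$, then $Q_k''>0$ for all $k$.

(c) If the probabilities $f_{ik}$ do not depend on $k$, then $Q_k''>0$ for all $k$.

(d) If $K\le2$ and $TR'=0$, then $TR''>0$.

*Proof.* See Appendix. ∎

Part (a) says that all $K$ delays become strictly convex in the common coordinate $\int dx/R(x)$. Convexification by a change of variable is a standard device [1]. What matters here is that one change serves every class.

Call an instance *regular* if at least one of the following holds:
$$r\le\kappa;\qquad K\le2;\qquad\text{the } f_{ik}\text{ do not depend on }k .$$
Since $t''=0$, Lemma 1 shows that in a regular instance
$$TR'(x)=0\ \Longrightarrow\ TR''(x)>0. \tag{4}$$

**Theorem 1.** On any network, $TR'$ has at most $K$ zeros in the feasible portion of a primary region. In a regular instance it has at most one.

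*Proof.* See Appendix. ∎

The set of optimal locations is therefore finite at every feasible arrival rate. It can be found by comparing at most $K+2$ points in each primary region.

## SIMPLIFICATION FOR TREES

Along a path of a tree, each $d(x,i)$ is convex (Dearing, Francis, and Lowe [10]). Hence $t$ and $\rho$ are convex, and the feasible portion of the path is an interval. Recall that $h$ is *strongly quasiconvex* on an interval if $h(z)<\max\{h(x),h(y)\}$ whenever $z$ lies strictly between $x$ and $y$.

**Lemma 2.** Let $I$ be an interval of feasible points on a path of a tree, and let $h$ be a nonnegative linear combination of the $Q_k$ and $t_k$. Take derivatives on each arc separately.

(a) If $h''>0$ throughout $I$, then $h$ is strictly convex on $I$.

(b) If $h''>0$ wherever $h'=0$, then $h$ is strongly quasiconvex on $I$.

*Proof.* By (1) and (2), $h$ is a smooth function of the distances $d(x,i)$, with nonnegative partial derivatives. The distances are convex, so $h'$ can only jump upward at a node. This gives (a).

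If (b) fails, then $h$ attains its maximum over some subinterval at an interior point $z$. The left derivative at $z$ is nonnegative and the right derivative is nonpositive. Since jumps are upward, both are zero. The right second derivative is then positive, contradicting maximality. ∎

We can now state the main result.

**Theorem 2.** Let $G$ be a tree.

(a) Each $Q_k$, and also $TR$, is strictly convex on the portion of any path where $\rho(x)<\min\{1,\kappa/r\}$. If $r\le\kappa$, this is the entire feasible portion.

(b) If the $f_{ik}$ do not depend on $k$, these functions are strictly convex on the feasible portion of any path, for all speeds.

(c) If $K\le2$, then $TR$ is strongly quasiconvex on the feasible portion of any path, for all speeds.

In every regular instance, $TR$ has exactly one local minimum on $G$.

*Proof.* Parts (a), (b), and (c) follow from Lemma 2 and parts (b), (c), and (d) of Lemma 1, respectively.

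In a regular instance, let $x^*$ be optimal and let $x\ne x^*$ be feasible. By strong quasiconvexity, $TR<TR(x)$ at every point strictly between them. Hence $x$ is not a local minimum. ∎

The next theorem shows that neither the constant in (a) nor the number of classes in (c) can be increased.

**Theorem 3.** Let $K\ge3$, $n\ge2$, $r>\kappa$, and $\kappa/r<\rho_0<1$. There is an instance on a path with $n$ nodes, with $\beta=2$, speeds $v_1/r=v_2=\dots=v_K$, and all $\pi_k>0$, such that:

(a) $\rho(x)<\rho_0$ at every location;

(b) $TR$ is strictly concave on every arc;

(c) the optimal locations are exactly the $n$ nodes.

*Proof.* See Appendix. ∎

Even when $TR$ has many local minima, the weighted delay $Q$ has only one. This yields a localization result for all instances on trees.

**Theorem 4.** Let $G$ be a tree, with any $K$ and any speeds. Then $Q$ is strongly quasiconvex on the feasible portion of every path and has a unique minimizer $x_Q$. If $x_t$ is any minimizer of $t$, every optimal location lies on the path from $x_Q$ to $x_t$.

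*Proof.* Lemma 1(a) gives $(RQ')'>0$, so $Q''>0$ wherever $Q'=0$. Strong quasiconvexity, and hence uniqueness, follows from Lemma 2(b).

We now use the nearest-point argument of [3, Theorem 3]. Let $x$ be a feasible point off the path, and let $z$ be the point of the path nearest to $x$. Then $z$ lies on the route from $x$ to $x_Q$, so $Q(z)<Q(x)$. It also lies on the route from $x$ to $x_t$, so $t(z)\le t(x)$. Thus $x$ is not optimal. ∎

The subtree in [3, Theorem 3] is spanned by $x_t$ and the minimizers of $Q_1,\dots,Q_K$. It contains $x_Q$, because moving toward it decreases every $Q_k$. It therefore contains our path. The instances of Theorem 3 show that both ends of the path can be optimal simultaneously.

### Algorithm for Regular Instances on a Tree

(1) For each class and each side of each arc, compute $\sum\mu_a$, $\sum\mu_as_a$, and $\sum\mu_as_a^2$ over the types on that side, with the server at the corresponding end of the arc. Crossing an arc of length $\ell$ away from these types replaces $s_a$ by $s_a+c_k\ell$. One pass toward a root and one pass away from it therefore suffice. The sums determine the coefficients of $R$, $u_k$, and $t_k$ on every arc.

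(2) Find a node $z$ with the least value of $TR$. This node is feasible, since $\rho$ attains its minimum at a node.

(3) If no arc leaving $z$ has a negative initial derivative, stop. By (4), $z$ is a local minimum, so it is optimal.

(4) Otherwise choose such an arc. Its other end is no better than $z$, so it has an interior local minimum, which is the optimum. Bisect on the sign of $TR'$, treating infeasible points as lying beyond the optimum. Theorem 1 justifies this step.

If $L$ is the greatest arc length and $0<\eta<L$, the algorithm locates the global optimum to within distance $\eta$ in $O(nK+K\log(L/\eta))$ arithmetic operations.

## SENSITIVITY TO THE ARRIVAL RATE

We now vary $\lambda$, holding the $F_k$ and all other data fixed. Following [3], let $S$ and $S_1$ be the sets of minimizers on $G$ of $t$ and $M$, respectively. Let $T$ be the set of minimizers of $\overline{S^2}$ on $S$. Let $T_1$ be the set of minimizers on $S_1$ of $\overline{S^2}/u_{K-1}$, evaluated at $\lambda=\lambda_{\max}$.

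Theorem 4 of [3] shows that $T$ and $T_1$ are finite, and are single points on a tree. It also shows that a point of $T$ (or $T_1$) beats any fixed point outside that set when $\lambda$ is near $0$ (or $\lambda_{\max}$). The required range of $\lambda$ depends on the competing point. The following estimates apply to the optimal locations themselves.

**Theorem 5.** For any network, any $K$, and any speeds, there are constants $C,\delta>0$, independent of $\lambda$, such that:

(a) If $0<\lambda<\delta$, every optimal location lies in $S$ and within distance $C\lambda$ of $T$.

(b) If $0<\lambda_{\max}-\lambda<\delta$, every optimal location lies in $S_1$ and within distance $C(\lambda_{\max}-\lambda)$ of $T_1$.

(c) On a tree, the optimal location is unique in both of these ranges.

(d) For a regular instance on a tree, the optimal location is unique for every $\lambda\in(0,\lambda_{\max})$. It varies continuously with $\lambda$, with limits $T$ and $T_1$ at the two ends.

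*Proof.* See Appendix. ∎

For $K=1$, membership in the median set at extreme arrival rates is due to Chiu [7]. The second example below shows that the linear rates in (a) and (b) cannot be improved in general.

## NUMERICAL EXAMPLES

Both examples use the single arc $[0,1]$, with $\beta=2$ and deterministic nontravel times.

**A. Descent can fail with three classes.** Take the data of Table I.

TABLE I. Data for Example A.

| Class | Calling node | $\lambda_k$ | $v_k$ | Nontravel time | $\pi_k$ |
|---|---|---|---|---|---|
| 1 | 1 | $1/2$ | $2$ | 0 | 1 |
| 2 | 1 | $10^{-5}$ | $1/12$ | 0 | 100 |
| 3 | 0 | $1/80$ | $1/20$ | 20 | 1 |

Here
$$R=0.25288(1-x)^2+10(x+\tfrac12)^2,\qquad t=1200.5(1-x)+20x,$$
$$u_1=\tfrac12(1+x),\qquad u_2=u_1-0.00024(1-x),\qquad u_3=\tfrac14-0.00024(1-x).$$
To one decimal place, $TR(0)=2329.7$, $TR(\frac12)=2466.7$, $TR(1)=2382.5$, and $TR'(1)=-337.4$. Thus $x=1$ is a strict local minimum that is not optimal. The descent step of [3] can stop there.

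**B. The rates in Theorem 5 are attained.** Let class 1 call from node 0 and class 2 from node 1. Give both classes speed 2, nontravel time $\frac12$, importance factor 1, and arrival rate $\lambda/2$. Then $\lambda_{\max}=1$ and $S=S_1=[0,1]$. With $z=x-\frac12$ and $D=2/\lambda-1$,
$$TR=\frac12+\frac{2-\lambda}{1-\lambda}\cdot\frac{1+z^2}{D-z}.$$
The optimal location is
$$x^*(\lambda)=\tfrac12+D-\sqrt{D^2+1}.$$
It decreases strictly from $T=\{\frac12\}$ to $T_1=\{\frac32-\sqrt2\}$. Its derivative tends to $-\frac14$ as $\lambda\to0$ and to $-(2-\sqrt2)$ as $\lambda\to1$.

In particular, the optimum belongs to neither set for any $\lambda\in(0,1)$. The informal discussion after Theorem 4 of [3], which places the optimum in these sets, should therefore be read as a statement about limits.

## CONCLUDING REMARK

The example in [3] has two classes with equal speeds, so Theorem 2 accounts for its good behavior. More generally, on a tree, a local minimum can fail to be global only if there are at least three classes, their spatial distributions are not all equal, and their speeds differ by a factor greater than $1+\sqrt3/2$. In that case Theorems 1 and 4 still reduce the search to at most $K+2$ candidates on each arc of one path.

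## APPENDIX

### Proof of Lemma 1

Write $y_a=s_a'=\pm c_a$ and $p_j=u_j'/u_j$, so that $p_0=0$. Then
$$R'=\sum_a\mu_ay_as_a,\qquad R''=\sum_a\mu_ay_a^2 .$$
Since $p_ju_j=-\sum_{P_j}\mu_ay_a$ and $u_j+\sum_{P_j}\mu_as_a=1$, we have
$$p_j=\sum_{a\in P_j}\mu_a(p_js_a-y_a). \tag{5}$$
It follows that
$$\sum_a\mu_a(y_a-p_js_a)^2>0 . \tag{6}$$
Indeed, if every term vanished, (5) would give $p_j=0$, and then every $y_a$ would be zero. Both (5) and (6) require only $u_j>0$.

Fix $k$ and put $p=p_{k-1}$, $q=p_k$, and $m=p^2+pq+q^2$. Differentiating (2) gives
$$\Phi:=u_{k-1}u_kQ_k''=R''-2(p+q)R'+2mR=\sum_a\mu_a(\phi_a+mV_a), \tag{7}$$
where
$$\phi_a=y_a^2-2(p+q)y_as_a+ms_a^2=\big(y_a-(p+q)s_a\big)^2-pq\,s_a^2 . \tag{8}$$

If $pq<0$, then $\Phi>0$ because some $s_a$ is positive. If $pq=0$, then $p+q$ equals $p_{k-1}$ or $p_k$, and $\Phi>0$ by (6). In particular, $Q_1''>0$ always. These easy cases appear in [3, Lemma 1].

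For parts (b)–(d), it remains to treat $pq>0$. Reversing the direction of the region if necessary, we then have $p,q>0$.

**(a)** Let $g=R'/R$. Then $Q_k'/Q_k=g-p-q$ and $Q_k''/Q_k=\Phi/R$. Substitution gives, for any signs of $p$ and $q$,
$$\frac{(RQ_k')'}{RQ_k}=\frac1R\sum_a\mu_a\Big[\Big(y_a-\frac{gs_a}2\Big)^2+\frac{g^2V_a}4\Big]+\frac12(p-q)^2+\frac32(g-p-q)^2 .$$
Here the first term on the right equals $R''/R-g^2/2$. The right side can vanish only if $p=q$, $g=2p$, and $y_a=ps_a$ for every $a$. This is excluded by (6).

**(b)** Choose $j\in\{k-1,k\}$ with $p_j=\max\{p,q\}$, and put
$$\theta=\frac{\min\{p,q\}}{p_j}\in(0,1],\qquad H=\sqrt{1+\theta+\theta^2},\qquad w_a=p_js_a\ge0 .$$
We claim that every type satisfies
$$\phi_a+\frac{c_aw_a}{\kappa}\ \ge\ c_a\max\{0,\,w_a-y_a\}. \tag{9}$$
Dropping the subscript, the left side is
$$E=c^2-2(1+\theta)yw+H^2w^2+cw/\kappa .$$

*Case I: $y=-c$.* Then $E\ge c^2+2cw\ge c(w+c)$, which is (9).

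*Case II: $y=c$.* The function $1+\theta-H$ increases with $\theta$, since $dH/d\theta=(1+2\theta)/(2H)<1$. Hence
$$2(1+\theta-H)\le4-2\sqrt3=1/\kappa .$$
It follows that
$$E=(c-Hw)^2+\big[1/\kappa-2(1+\theta-H)\big]cw\ge0 .$$
Also, since $1/\kappa>\frac12$,
$$E-c(w-c)\ \ge\ 2c^2-(\tfrac52+2\theta)cw+H^2w^2 .$$
This quadratic form is nonnegative, because
$$8H^2-(\tfrac52+2\theta)^2=4(\theta-\tfrac14)^2+\tfrac32>0 .$$
This proves (9).

Let $c_{\min}$ and $c_{\max}$ be the least and greatest of $c_1,\dots,c_K$. Multiply (9) by $\mu_a$ and sum over all types. Using $\sum_a\mu_aw_a=p_j\rho$, together with (7) and (5), we get
$$\Phi+\frac{c_{\max}\,p_j\,\rho}{\kappa}\ \ge\ c_{\min}\sum_{a\in P_j}\mu_a(w_a-y_a)=c_{\min}\,p_j .$$
Therefore $\Phi\ge c_{\min}p_j(1-r\rho/\kappa)>0$.

**(c)** With $p,q>0$, (8) gives $\phi_a\ge c_a^2$ when $y_a<0$. Since $m\ge\frac34(p+q)^2$, minimizing over $s_a$ gives $\phi_a\ge-c_a^2/3$ for every type. If $t_j'\le0$, then at least half the arrival rate of class $j$ belongs to types with $y_a<0$. Thus, for arbitrary spatial distributions,
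$$t_j'\le0\ \Longrightarrow\ \sum_{a\text{ in class }j}\mu_a\phi_a>0 . \tag{10}$$

If the $f_{ij}$ do not depend on the class $j$, all the $t_j'$ have the same sign. That sign is negative, because
$$0<u_k'=-\beta\sum_{j\le k}\lambda_jt_j' .$$
Summing (10) over all classes gives $\Phi>0$.

**(d)** For $K=1$, use $Q_1''>0$. Let $K=2$, and suppose that $TR'=0$ and $TR''\le0$. Since $Q_1''>0$ and $\pi_2>0$, we have $Q_2''\le0$. Take $k=2$ above. Then $\Phi\le0$, so we may assume that $p=p_1$ and $q=p_2$ are positive. We show that both classes have strictly increasing response times at this point.

*Class 2.* Since $u_1'>0$, we have $t_1'<0$. If $t_2'\le0$ also held, (10) would give $\Phi>0$. Hence $t_2'>0$. By (7),
$$2(p+q)R'=R''+2mR-\Phi>0 .$$
Part (a) gives $R'Q_2'>-RQ_2''\ge0$, so $Q_2'>0$.

*Class 1.* We have $u_1Q_1'=R'-pR$. Together with (7), this gives
$$\begin{aligned}
\Phi+pu_1Q_1'&=R''-(p+2q)R'+(p^2+2pq+2q^2)R\\
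&\ge\sum_a\mu_a\Big[\big(y_a-(\tfrac p2+q)s_a\big)^2+\tfrac14p^2s_a^2\Big]\\
&\ge\sum_{a\in P_1,\ y_a<0}\mu_ac_1^2\ \ge\ c_1u_1'=c_1pu_1 .
\end{aligned}$$
Since $\Phi\le0$, we obtain $Q_1'\ge c_1>1/v_1\ge|t_1'|$.

Thus $TR'=\pi_1(Q_1'+t_1')+\pi_2(Q_2'+t_2')>0$, a contradiction. ∎

### Proof of Theorem 1

In a regular instance, (4) makes every stationary point a strict local minimum on the region. Two such points would enclose a stationary local maximum, which is impossible.

For the general bound we use the classical Rolle induction for Chebyshev systems (see [11]). Put the origin in the feasible interval $I$, and write $\ell_\tau=1+\tau x$. For positive integers $e$ and $\nu$, let $\mathcal E(\tau,e,\nu)$ be the space of functions $A(x)\ell_\tau^{\,1-e-\nu}$, where $A$ is a polynomial of degree less than $\nu$. These spaces increase with $\nu$.

*Claim.* Suppose $\tau_1,\dots,\tau_J$ are distinct and each $\ell_{\tau_j}$ is positive on $I$. If $h_j\in\mathcal E(\tau_j,e,\nu_j)$ are not all zero, then $\sum_jh_j$ has fewer than $\sum_j\nu_j$ zeros in $I$.

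Discard zero terms and use induction on $J$, for all $e$ simultaneously. The case $J=1$ is immediate. For $J>1$, multiply by $\ell_{\tau_1}^e$ and make the increasing substitution $z=x/\ell_{\tau_1}$. We have
$$1/\ell_{\tau_1}=1-\tau_1z,\qquad \ell_{\tau_j}/\ell_{\tau_1}=1+(\tau_j-\tau_1)z .$$
The result is a sum of the same form, with $\tau_j$ replaced by $\tau_j-\tau_1$. We may therefore assume that $\tau_1=0$, so that $h_1$ is a polynomial of degree less than $\nu_1$.

For $\tau\ne0$, the space $\mathcal E(\tau,e,\nu)$ has basis $\ell_\tau^{-e},\dots,\ell_\tau^{1-e-\nu}$. Differentiation maps it bijectively onto $\mathcal E(\tau,e+1,\nu)$. Differentiating the sum $\nu_1$ times thus removes $h_1$ and leaves the other terms nonzero. By Rolle's theorem, at most $\nu_1$ zeros are lost. The claim follows by induction.

Now write $u_k=u_k(0)\ell_{\alpha_k}$ for $k=0,\dots,K$, with $\alpha_0=0$. There are two possibilities for $Q_k$.

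- If $\alpha_{k-1}\ne\alpha_k$, then $R$ is a quadratic form in $u_{k-1}$ and $u_k$. So $Q_k$ is a linear combination of $1$, $u_{k-1}/u_k$, and $u_k/u_{k-1}$. Its derivative is a combination of $\ell_{\alpha_k}^{-2}$ and $\ell_{\alpha_{k-1}}^{-2}$.
- If $\alpha_{k-1}=\alpha_k=\alpha$, then $Q_k'$ is a multiple of $(R'\ell_\alpha-2\alpha R)/\ell_\alpha^3$. The numerator has degree at most one, so $Q_k'\in\mathcal E(\alpha,2,2)$.

Also, $t'\in\mathcal E(0,2,1)$. Apply the claim with $e=2$, letting the $\tau_j$ be the distinct values among $\alpha_0,\dots,\alpha_K$ and the $\nu_j$ their multiplicities. It shows that $TR'$ has at most $K$ zeros, unless it vanishes identically.

To exclude this, extend each $s_a$ linearly to the real line. Consider the maximal interval containing $I$ on which all $u_j$ occurring in terms with $\pi_k>0$ remain positive. If it is the whole line, these $u_j$ are constant, and $TR$ is a quadratic with positive leading coefficient. Otherwise some such $u_j$ vanishes at a finite endpoint. Some $s_a$ is nonzero there, so $R>0$ and $TR\to+\infty$. In either case the rational function $TR$ is not constant. ∎

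### Proof of Theorem 3

Choose $\sigma\in(\kappa/r,\rho_0)$. Place the nodes at $-\delta=x_1<\dots<x_n=0$, where $0<\delta<1/\sqrt3$ will be fixed below. Take $\beta=2$, $v_1=2$, and $v_k=2/r$ for $k\ge2$. All nontravel times are deterministic. For a parameter $\varepsilon$, define the classes as follows:

- Class 1 calls from $x_n$ at rate 1, with nontravel time $\varepsilon$.
- Each of classes $2,\dots,K-1$ calls at rate $\varepsilon$, with nontravel time $\varepsilon$ and spatial distribution $(f_1,\dots,f_n)$.
- Class $K$ calls from $x_1$ at rate $\sqrt3\,\sigma/r$, with nontravel time $r(1/\sqrt3-\delta)$.

Let $\pi_2=1$, and let $\pi_k=\varepsilon$ for $k\ne2$.

First evaluate (1)–(3) at $\varepsilon=0$. We obtain $u_1=u_2=1+x$, $\rho=-x+\sigma(1+\sqrt3\,x)$, and $TR=g+t_2$, where
$$g(x)=\frac{x^2+\sqrt3\,\sigma r\,(x+1/\sqrt3)^2}{2(1+x)^2}.$$
The functions $\rho$ and $g$ do not depend on $\delta$ or $f$. At the origin,
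$$\rho(0)=\sigma<\rho_0,\qquad g'(0)=\sigma r\Big(1-\frac1{\sqrt3}\Big)\in\Big(0,\frac r2\Big),\qquad g''(0)=1-\frac{\sigma r}{\kappa}<0 .$$
Fix $\delta$ so small that $\rho<\rho_0$, $0<g'<r/2$, and $g''<0$ throughout $[-\delta,0]$.

Put $b_i=2(f_1+\dots+f_i)-1$ for $i<n$. Strictly positive distributions $f$ correspond exactly to the open set
$$-1<b_1<\dots<b_{n-1}<1. \tag{11}$$
The slope of $t_2$ on $[x_i,x_{i+1}]$ is $rb_i/2$. Consider the $n-1$ equations
$$\frac{TR(x_{i+1})-TR(x_i)}{x_{i+1}-x_i}=0,\qquad i=1,\dots,n-1. \tag{12}$$
At $\varepsilon=0$ they have the solution
$$b_i=-\frac2r\cdot\frac{g(x_{i+1})-g(x_i)}{x_{i+1}-x_i}.$$
This satisfies (11), because $g$ is strictly concave and $0<g'<r/2$.

Near this solution and $\varepsilon=0$, the formula for $TR$ on each closed arc is smooth in $(x,b,\varepsilon)$. At $\varepsilon=0$, the Jacobian of (12) with respect to $b$ is $r/2$ times the identity. The implicit function theorem gives a continuous solution $b(\varepsilon)$ of (11) and (12) for small $\varepsilon\ge0$.

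For sufficiently small $\varepsilon>0$, the inequalities $\rho<\rho_0$ and $TR''<0$ persist on every arc. This proves (a) and (b). By (12), $TR$ has the same value at all nodes. Strict concavity makes it larger at all other points, which proves (c). ∎

### Proof of Theorem 5

We need an elementary case of a standard perturbation estimate (see [5]).

**Lemma 3.** Let $B$ be a nonempty finite union of primary regions and single points. Let $h$ and $g$ be continuous on $B$ and smooth on each of these regions, with $h''\ge\gamma>0$. Suppose $|g|\le\eta$ on $B$ and $|g'|\le\eta$ on the regions. If $\eta$ is sufficiently small, depending only on $B$ and $h$, then every minimizer of $h+g$ on $B$ is within distance $2\eta/\gamma$ of a minimizer of $h$ on $B$.

*Proof.* Let $x$ minimize $h+g$. Then $h(x)\le\min_Bh+2\eta$. There are finitely many pieces, so for small $\eta$ the piece containing $x$ also contains a minimizer $z$ of $h$ on $B$. Measuring distance along that piece,
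$$\tfrac12\gamma|x-z|^2\le h(x)-h(z)\le g(z)-g(x)\le\eta|x-z| .$$
The bound follows. ∎

Both $t$ and $M$ are linear on primary regions. Hence each of $S$ and $S_1$ meets a region in the empty set, one endpoint, or the whole region. Each is therefore an admissible set $B$.

**(a)** Piecewise linearity gives a constant $\gamma_0>0$ with $t(x)-\min t\ge\gamma_0\,d(x,S)$ on $G$. For small $\lambda$ every location is feasible, and
$$Q=\lambda(h+g_\lambda),\qquad h=\tfrac12\Big(\sum_k\pi_k\Big)\overline{S^2},$$
where $g_\lambda$ and $g_\lambda'$ are uniformly $O(\lambda)$.

In particular, $Q$ has Lipschitz constant $O(\lambda)$. Once this constant is below $\gamma_0$, moving from any $x\notin S$ to a nearest point of $S$ strictly decreases $TR$. So every optimum lies in $S$.

On $S$, $t$ is constant. Since $h''$ is a positive constant on the primary regions, Lemma 3 with $B=S$ gives the distance bound.

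**(b)** Put $\varepsilon=1-\lambda/\lambda_{\max}$, and assume $\varepsilon\le\frac12$. Then
$$u_K=\varepsilon-\lambda(M-\min M)\le\varepsilon .$$
At a feasible point, $u_{K-1}$ exceeds the load of class $K$. By our standing assumption, that load has a positive lower bound independent of $x$ and $\varepsilon$. The same bound applies to all $u_j$ with $j<K$. Write
$$TR=\frac{h_\lambda}{u_K}+g_\lambda,\qquad h_\lambda=\frac{\pi_KR}{u_{K-1}},\qquad g_\lambda=t+\sum_{k<K}\pi_kQ_k .$$
On the feasible set, $h_\lambda$, $g_\lambda$, and their first two derivatives are uniformly bounded. Moreover, $h_\lambda$ is uniformly bounded away from zero.

For small $\varepsilon$, every primary region disjoint from $S_1$ is entirely infeasible. A feasible point outside $S_1$ therefore lies in a region that meets $S_1$ in one endpoint. Orient such a region away from that endpoint. Then $M'$ is a positive constant, and
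$$u_K^2\,TR'=\lambda h_\lambda M'+u_Kh_\lambda'+u_K^2g_\lambda'>0$$
at all its feasible points, provided $\varepsilon$ is small. There are finitely many regions, so for small $\varepsilon$ every optimum lies in $S_1$.

On $S_1$ we have $u_K=\varepsilon$, and $h_\lambda$ depends smoothly on $\lambda$ up to and including $\lambda_{\max}$. With $h=h_{\lambda_{\max}}$,
$$\varepsilon\,TR=h+O(\varepsilon)\quad\text{on }S_1, \tag{13}$$
and the same estimate holds for the first two derivatives on regions contained in $S_1$. On such a region, with all quantities evaluated at $\lambda_{\max}$, (6) gives
$$h''=\frac{\pi_K}{u_{K-1}}\sum_a\mu_a\big[(y_a-p_{K-1}s_a)^2+p_{K-1}^2V_a\big]>0 . \tag{14}$$
By compactness, $h''$ has a positive lower bound. The minimizers of $h$ on $S_1$ form $T_1$, so Lemma 3 gives the distance bound.

**(c)** For small $\lambda$, we have $\rho<\min\{1,\kappa/r\}$ everywhere, and Theorem 2(a) gives uniqueness. Near $\lambda_{\max}$, all optima lie in $S_1$, which is connected because $M$ is convex on paths. By (13), (14), and Lemma 2(a), $TR$ is strictly convex on paths in $S_1$. Its minimizer is therefore unique.

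**(d)** Regularity does not depend on $\lambda$, so Theorem 2 gives a unique optimum $x^*(\lambda)$ throughout the range. The function $TR(x;\lambda)$ is jointly continuous, with values in $(0,+\infty]$. Suppose $\lambda^{(j)}\to\lambda\in(0,\lambda_{\max})$. Passing to the limit along subsequences in
$$TR\big(x^*(\lambda^{(j)});\lambda^{(j)}\big)\le TR\big(x^*(\lambda);\lambda^{(j)}\big)$$
shows that every limit point of $x^*(\lambda^{(j)})$ is optimal at $\lambda$. Compactness of $G$ and uniqueness give continuity. The limits at the two ends follow from (a) and (b), since $T$ and $T_1$ are single points on a tree [3, Theorem 4(c)]. ∎
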